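\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\operatorname{cut}}
\begin{document}

\begin{center}
\LARGE\bf The Number of Extra Dual Variables Needed for\\ Safe Feature Identification in Fused Lasso
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Safe feature identification for fused Lasso uses a dual problem with one extra variable per pair of adjacent features. We determine how far this number can be reduced on graphs of bounded degree. For designs of full column rank, we prove that extra variables help only by cutting the graph. Up to a constant factor in $q$ and a constant power in the size, no linear, semidefinite or convex polynomial reformulation with $q$ extra variables improves on keeping the variables of $q$ edges and eliminating the rest. On an expander with $p$ vertices, a small constant times $p$ extra variables still require size $2^{\Omega(p)}$, although $O(p)$ extra variables give linear size. We also find the trade-off on chains and grids. In high dimension the answer changes. For a Gaussian design with $n$ samples and a fixed ratio of tuning parameters, the extra dual variable can be compressed exactly to dimension $O(n/\log(ep/n))$, using $O(p^{1+\varepsilon})$ linear constraints. This dimension is optimal in the worst case over graphs. The compressed variable gives a safe rule which, at the dual optimum, identifies every zero and every fusion that the full variable can identify.

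\section{Introduction}
Let $G=(V,E)$ be a graph whose $p$ vertices are the features, and let $D\in\R^{m\times p}$ be its oriented incidence matrix. Given $X\in\R^{n\times p}$, $y\in\R^n$ and $\lambda_1,\lambda_2>0$, fused Lasso is the problem
\begin{equation}\label{eq:primal}
\min_{\beta\in\R^p}\ \frac12\|y-X\beta\|_2^2+J(\beta),\qquad J(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|D\beta\|_1 .
\end{equation}
Tibshirani et al.\ \cite{TSRZK} introduced it on the chain, and Tibshirani and Taylor \cite{TT} studied it on general graphs. The optimal residual $u^*=y-X\beta^*$ is the projection of $y$ onto the dual feasible set
\begin{equation}\label{eq:F}
\F=\{u\in\R^n:\ \text{some } v\in\R^m \text{ has } \|X^\top u-D^\top v\|_\infty\le\lambda_1 \text{ and } \|v\|_\infty\le\lambda_2\}.
\end{equation}

Safe rules locate $u^*$ and then discard the features whose dual constraints cannot be active. See, e.g., El Ghaoui et al.\ \cite{EVR} and Ndiaye et al.\ \cite{NFGS} for Lasso, and Wang et al.\ \cite{WFY} for the chain with $\lambda_1=0$. Shang, Chen and Kong \cite{SCK} considered two positive parameters. They argued that the model has no simple Lasso form, and they based their identification of zero and equal coefficients on the extra dual variable $v$. This variable does not enter the dual objective and is usually not unique. When $p\gg n$, it is also much longer than $u$. Their work thus raises the question of how many extra variables are really needed, if we are free to choose what they mean.

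Two extreme answers are known. With $m$ extra variables, \eqref{eq:F} has $2(p+m)$ inequalities. With none, we obtain the synthesis form of Elad et al.\ \cite{EMR} and Ortelli and van de Geer \cite{OG}, which is exponentially large in general. Lower bounds on extension complexity \cite{Y} cannot explain what happens in between, since $\F$ has a description of linear size. The closest work we know is that of Conforti, Di Summa and Faenza \cite{CDF}, who bounded the number of extra variables for unions of polytopes by counting facets. A system with $N$ inequalities and $q$ extra variables projects to a set with at most $(N+1)^{q+1}$ facets. For fused Lasso, this count can give no more than $N\ge 2^{cp/(q+1)}$.

In this paper, we answer the question for graphs of bounded degree. Firstly, suppose that $X$ has full column rank. Let $f_q(G)$ be the least number of connected vertex sets that remain after at most $q$ edges are deleted. We prove that the least size $N_q$ of a convex description of $\F$ with $q$ extra variables satisfies
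\[
\big(f_{Cq}(G)-p\big)^{1/\chi}\ \le\ N_q\ \le\ Cf_q(G),
\]
where $\chi$ is the chromatic number and $C$ depends only on the degree (Theorem \ref{thm:sep}). On the square grid with $q=\sqrt p$, the true size is $2^{\Theta(p)}$, whereas counting gives $2^{c\sqrt p}$. On an expander the size stays $2^{\Theta(p)}$ up to $q=cp$, where counting gives only a constant. Secondly, we show that cutting the graph is not the best method in high dimension. A random compression of $v$, combined with constraints on sets of logarithmic size, describes $\F$ exactly (Theorem \ref{thm:comp}). Thirdly, we derive a safe identification rule from the compressed variable (Theorem \ref{thm:rule}). Finally, we combine the two bounds. For Gaussian designs, the worst-case number of extra variables needed for polynomial size is $\Theta(n/\log(ep/n))$ (Theorem \ref{thm:gauss}).

Section 2 collects definitions and known facts. Section 3 proves the general results, and Section 4 evaluates them on chains, grids, expanders and Gaussian designs. Section 5 concludes.

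\section{Preliminaries}
Throughout, $p\ge2$ and all degrees of $G$ are at most $\Delta$, where $\Delta\ge2$. A \emph{connected set} is a nonempty vertex set that induces a connected subgraph. We write $f(G)$ for the number of connected sets, and put $f_q(G)=\min\{f(G-B):B\subseteq E,\ |B|\le q\}$. For $S\subseteq V$, let $z(S)=\sum_{i\in S}z_i$. Let $\cut(S)$ be the set of edges with exactly one endpoint in $S$, and $E_S$ the set of edges with at least one. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{Definition}
A \emph{description} of $\F$ with $q$ extra variables is a convex set $Q\subseteq\R^n\times\R^q$ whose projection to $\R^n$ is $\F$. It has \emph{size} at most $N$ if, apart from any number of linear equations, it is defined by one of the following:
\begin{enumerate}
\item[(a)] $N$ linear inequalities, in which case it is called \emph{linear};
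\item[(b)] a linear matrix inequality of order $N$;
\item[(c)] a Boolean combination of sign conditions on polynomials whose degrees sum to at most $N$.
\end{enumerate}
\end{Definition}

The set $Q$ may depend on $X$, $G$, $\lambda_1$ and $\lambda_2$ in any way. Our lower bounds use its size only through the next standard fact (compare \cite{RG}). A \emph{facet} of a convex set is an exposed face of codimension one.

\begin{Lemma}\label{lem:deg}
Let $Q$ have size at most $N$, and let $\mathcal A$ be the affine hull of some points of $Q$. Then $Q\cap\mathcal A$ has at most $N$ facets.
\end{Lemma}
\begin{proof}
The set $Q\cap\mathcal A$ has interior points in $\mathcal A$, and the linear equations hold on all of $\mathcal A$. It suffices to find a nonzero polynomial on $\mathcal A$ of degree at most $N$ that vanishes on the boundary of $Q\cap\mathcal A$, because the affine form of every facet then divides it. In cases (a) and (c), take the product of those defining polynomials that are not identically zero on $\mathcal A$.

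In case (b), write the inequality as $M(x)\succeq0$ and fix an interior point $x_0$. If $M(x_0)a=0$, then the affine function $a^\top M(x)a$ is nonnegative near $x_0$ and zero at $x_0$, so it vanishes on $\mathcal A$. Hence $M(x)a=0$ near $x_0$, and therefore on $\mathcal A$. Take the determinant of $M(x)$ restricted to the orthogonal complement of $\ker M(x_0)$.
\end{proof}

\begin{Definition}
The design $X$ \emph{recovers} $W\subseteq V$ if every $\beta$ supported on $W$ is the unique minimizer of $J$ on $\{\beta':X\beta'=X\beta\}$.
\end{Definition}

A design of full column rank recovers $V$. We also need three known facts about Gaussian matrices. Part (a) below is in \cite{DS}, and parts (b) and (c) go back to \cite{GG} and \cite{Gl}; see also \cite[Chapters 9--11]{FR}.

\begin{Lemma}\label{lem:gauss}
Let $\Gamma\in\R^{a\times b}$ have independent standard normal entries.
\begin{enumerate}
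\item[(a)] With probability at least $1-2e^{-t^2/2}$, every unit vector $x$ has $\big|\|\Gamma x\|_2-\sqrt a\big|\le\sqrt b+t$.
\item[(b)] If $a\le b$, then with probability at least $1-Ce^{-ca}$, every $x\in\ker\Gamma$ has $\|x\|_2\le C\sqrt{\log(eb/a)/a}\,\|x\|_1$.
\item[(c)] If $2a\le b$, then with probability at least $1-Ce^{-ca}$, every $u$ has $\|\Gamma^\top u\|_\infty\ge c\sqrt{\log(eb/a)}\,\|u\|_2$.
\end{enumerate}
\end{Lemma}

\section{Extra dual variables for fused Lasso}
In this section, we first eliminate coordinates of $v$ in the direct way. We then show that this is essentially optimal for designs of full rank, and that compression can do better for other designs.

\subsection{Duality theory and elimination of variables}
Call $v$ \emph{admissible} for $z\in\R^p$ if $\|v\|_\infty\le\lambda_2$ and $\|z-D^\top v\|_\infty\le\lambda_1$. Let $K$ be the set of all $z$ that have an admissible vector. Then $\F=\{u:X^\top u\in K\}$, and $J$ is the support function of $K$. Note that $J(\one_S)=\lambda_1|S|+\lambda_2|\cut(S)|$. Part (a) of the next lemma is a form of Gale's theorem \cite{Ga}.

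\begin{Lemma}\label{lem:cut}
(a) We have $z\in K$ if and only if $|z(S)|\le J(\one_S)$ for every connected set $S$.

(b) Let $\beta^*$ solve \eqref{eq:primal} and put $z^*=X^\top u^*$. For $t\ge0$, every component $S$ of $\{\beta^*>t\}$ or of $\{\beta^*<-t\}$ has $|z^*(S)|=J(\one_S)$.
\end{Lemma}
\begin{proof}
Integration over $t$ writes any $\beta$ as $\sum_S\pm\theta_S\one_S$, where $S$ runs over the components of its level sets, $\theta_S>0$, and $J(\beta)=\sum_S\theta_SJ(\one_S)$. Part (a) follows, since $z\in K$ means that $z^\top\beta\le J(\beta)$ for all $\beta$. Part (b) follows from the optimality condition $z^{*\top}\beta^*=J(\beta^*)$.
\end{proof}

\begin{Lemma}\label{lem:upper}
For every $X$ and every $B\subseteq E$, the set $\F$ has a linear description with $|B|$ extra variables and size $2f(G-B)+2|B|\le(\Delta+2)f(G-B)$.
\end{Lemma}
\begin{proof}
Keep the variables $v_e$ for $e\in B$, with their bounds. Apply Lemma \ref{lem:cut}(a) on the graph $G-B$ to $X^\top u-D_B^\top v_B$. The last inequality holds because $2|B|\le\Delta p$ and $f(G-B)\ge p$.
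\end{proof}

\begin{Remark}
Zero solves \eqref{eq:primal} exactly when $y\in\F$. Thus a description of $\F$ is the same thing as an exact convex test for discarding all features. Moreover, suppose that a Lasso with $N$ columns and $q$ homogeneous equality constraints has the same fitted values as \eqref{eq:primal} for all $y$. Its dual is then a description of $\F$ with $q$ extra variables and size $2N$. So the lower bounds below also apply to transformations of fused Lasso into Lasso form.
\end{Remark}

\subsection{Lower bound for all convex descriptions}
An arbitrary extra variable need not be attached to any part of the graph. The next lemma shows that, near a suitable face of $\F$, we can still charge $q$ such variables to $q$ edges. Every constraint of $\F$ that is active there and avoids these edges survives as a facet.

Let $\beta^0$ be positive on $W$ and zero elsewhere, with different values at adjacent vertices of $W$. Call $S\subseteq W$ an \emph{upper set} if, together with any vertex $i$, it contains every neighbor $j$ with $\beta^0_j>\beta^0_i$.

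\begin{Lemma}\label{lem:rigid}
Suppose that $X$ recovers $W$ and that $\F$ has a description $Q$ with $q$ extra variables and size $N$. Then there is a set $B$ of at most $q$ edges of $G[W]$ such that at most $N$ connected upper sets avoid all endpoints of $B$.
\end{Lemma}
\begin{proof}
\emph{Step 1: a base point.} The range of $X^\top$ meets the relative interior of $\partial J(\beta^0)$. Otherwise, separation would give $g\ne0$ with $Xg=0$ and $g^\top z\le0$ for all $z\in\partial J(\beta^0)$. As $J$ is piecewise linear, we would have $J(\beta^0+tg)\le J(\beta^0)$ for small $t>0$, contrary to recovery. Fix $u_0$ with $X^\top u_0$ in this relative interior.

The elements of $\partial J(\beta^0)$ are the points $\lambda_1a+D^\top v$ with $\|a\|_\infty\le1$, $\|v\|_\infty\le\lambda_2$, $a=1$ on $W$, and $v=\lambda_2\operatorname{sign}(D\beta^0)$ on $E_W$. Hence the direction space of $\partial J(\beta^0)$ is $\R^{V\setminus W}$.

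\emph{Step 2: neighboring points.} For $i\in W$ put $g_i=-\one_{\{i\}}$. For an edge $e=ij$ of $G[W]$ with $\beta_i^0>\beta_j^0$, put $g_e=g_i-g_j$. Let $\alpha$ denote any of these vertices or edges. By decreasing $a_i$ or $|v_e|$, we see that $z+tg_\alpha\in K$ whenever $z\in\partial J(\beta^0)$ and $0\le t\le\min\{\lambda_1,\lambda_2\}$.

Recovery implies that the columns of $X_W$ are independent, so some linear map $R$ satisfies $X_W^\top R=I$. The vector $X^\top Rg_\alpha-g_\alpha$ is supported outside $W$. By Step 1, there is thus $t>0$ with $u_0+tRg_\alpha\in\F$ for all $\alpha$.

\emph{Step 3: the edge set.} Choose $x_0\in Q$ above $u_0$, and $x_0+d_\alpha\in Q$ above $u_0+tRg_\alpha$. For each edge $e=ij$ as in Step 2,
\[
\varphi_e:=d_e-d_i+d_j\ \in\ \{0\}\times\R^q .
\]
Choose $B$ so that $(\varphi_e)_{e\in B}$ is a basis of the span of all $\varphi_e$. Then $|B|\le q$. The vectors $d_i$ have independent projections to $\R^n$. Hence $(d_i)_{i\in W}$ and $(\varphi_e)_{e\in B}$ together form a basis of $L=\operatorname{span}\{d_\alpha\}$. Put $Q'=Q\cap(x_0+L)$.

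\emph{Step 4: the facets.} Let $S$ be a connected upper set that avoids the endpoints of $B$. The affine function $\psi_S(u,w)=J(\one_S)-\one_S^\top X^\top u$ is nonnegative on $Q$. It vanishes at $x_0$, because $\beta^0$ decreases along every edge leaving $S$. Its value at $x_0+d_\alpha$ is $-t\,g_\alpha(S)$. This equals $t$ if $\alpha$ is a vertex of $S$. It equals zero if $\alpha$ is a vertex outside $S$ or an edge outside $\cut(S)$.

Let $L_S$ be the span of the vectors $d_\alpha$ for which the value is zero. It contains $d_i$ for $i\in W\setminus S$. It contains $\varphi_e$ for $e\in B$, since both endpoints of $e$ lie outside $S$. Therefore it contains \emph{every} $\varphi_e$. For an edge $e=ij$ inside $S$, it then contains $d_e-\varphi_e=d_i-d_j$. Since $S$ is connected,
\[
\dim L_S\ge|W\setminus S|+|B|+(|S|-1)=\dim L-1 .
\]
So $\psi_S$ exposes a facet of $Q'$. This facet contains $x_0+d_i$ if and only if $i\notin S$, so different sets give different facets. Lemma \ref{lem:deg} completes the proof.
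\end{proof}

\begin{Theorem}\label{thm:sep}
Let $\chi\le\Delta+1$ be the chromatic number of $G$.
\begin{enumerate}
\item[(i)] Suppose that $X$ recovers $W$ and that $\F$ has a description with $q$ extra variables and size $N$. Then there is $U\subseteq W$ with $|U|\le2\chi\Delta^{\chi}q$ and $f(G[W\setminus U])\le N^\chi$.
\item[(ii)] Suppose that $X$ has full column rank. Then the least size $N_q$ of a description with at most $q$ extra variables satisfies
\[
\big(f_{Cq}(G)-p\big)^{1/\chi}\le N_q\le(\Delta+2)f_q(G),\qquad C=2\chi\Delta^{\chi+1}.
\]
The upper bound is attained by a linear description.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Partition $W$ into independent sets $I_1,\dots,I_\chi$, some of which may be empty. For each $a$, choose $\beta^0$ constant on every class, with distinct values on distinct classes and the smallest value on $I_a$. Let $B_a$ be the edge set given by Lemma \ref{lem:rigid}. Let $U$ consist of the vertices within distance $\chi-1$, in $G[W]$, of an endpoint of $B_1\cup\dots\cup B_\chi$. Then $|U|\le2\chi q\Delta^\chi$.

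Let $S\subseteq W\setminus U$ be connected. Let $S_a$ be the set of vertices reachable from $S$ along paths that increase in the $a$-th ordering. Such paths have at most $\chi-1$ edges. Hence $S_a$ is a connected upper set avoiding the endpoints of $B_a$, and there are at most $N$ possibilities for it. An increasing path cannot enter $I_a$, so $S_a\cap I_a=S\cap I_a$. Thus $(S_1,\dots,S_\chi)$ determines $S$.

(ii) Apply (i) with $W=V$. We have $|E_U|\le Cq$ and $f(G-E_U)=f(G-U)+|U|\le N_q^\chi+p$. The upper bound is Lemma \ref{lem:upper}.
\end{proof}

For linear descriptions, the bound also survives a polynomially small error.

\begin{Corollary}\label{cor:robust}
Let $X$ have full column rank. Lemma \ref{lem:rigid} and Theorem \ref{thm:sep}(i), with $W=V$, hold for every linear description of a set $\F'$ with $\F\subseteq\F'\subseteq(1+cp^{-4})\F$. Here $c$ depends only on $\Delta$ and $\lambda_2/\lambda_1$.
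\end{Corollary}
\begin{proof}
Repeat Steps 1--3 with $t=\min\{\lambda_1,\lambda_2\}$. Choose the basis $B$ of maximum volume. By Cramer's rule, every $\varphi_e$ has coefficients of absolute value at most one in this basis.

Fix $S$ as in Step 4 and $i_0\in S$. Let $Z$ consist of $x_0$ and those points $x_0+d_\alpha$ at which $\psi_S$ vanishes. The function $\psi_S+cp^{-4}J(\one_S)$ is nonnegative on $Q$. By Farkas' lemma, it agrees on $Q$ with a nonnegative constant plus a nonnegative combination of the slacks of the $N$ inequalities. Its increment along $d_{i_0}$ is $t$, and its sum over $Z$ is $\delta t$, where $\delta=cp^{-4}|Z|J(\one_S)/t$. Hence some positive multiple $\sigma$ of one slack has increment $1$ along $d_{i_0}$ and satisfies $0\le\sigma\le\delta$ on $Z$.

Let $\dot\sigma$ be the linear part of $\sigma$. Then $|\dot\sigma(\varphi_e)|\le3\delta$ for $e\in B$, and so $|\dot\sigma(\varphi_e)|\le3m\delta$ for all $e$. Along an edge $ij$ inside $S$, it follows that $|\dot\sigma(d_i)-\dot\sigma(d_j)|\le(3m+1)\delta$. The quantities $m$, $|Z|$ and $J(\one_S)/t$ are all $O(p)$, so $p(3m+1)\delta\le1/4$ for small $c$. Thus $\dot\sigma(d_i)\in[3/4,5/4]$ on $S$, and $|\dot\sigma(d_i)|\le1/4$ elsewhere. Consequently $S$ is the set of $i$ at which $\dot\sigma(d_i)$ exceeds half its maximum. Each inequality therefore accounts for at most one $S$, and the rest of the proof is unchanged.
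\end{proof}

\subsection{Compression of the extra dual variable}
From now on, fix $\varepsilon\in(0,1)$. Constants may depend on $\Delta$, $\lambda_2/\lambda_1$ and $\varepsilon$. Put
\[
A=\Delta^{2\Delta}3^{\Delta^2},\qquad s=\lceil\varepsilon\log p/\log A\rceil .
\]
A connected set is \emph{small} if it has fewer than $s$ vertices. It is a \emph{tile} if it has between $s$ and $\Delta s$ vertices. A set $H\subseteq V$, possibly empty, is \emph{clustered} if every component of $G[H]$ has at least $s$ vertices. Unions of clustered sets are clustered. The following count is the usual one in structured sparsity \cite{BCDH,HZM}.

\begin{Lemma}\label{lem:tile}
Every clustered set can be partitioned into tiles. There are at most $p\Delta^{2\Delta s}$ small sets and tiles, and at most $e^{Ch}$ clustered sets of size $h$.
\end{Lemma}
\begin{proof}
Take a spanning tree of each component, and delete tree edges as long as both resulting parts have at least $s$ vertices. Consider a final tree with at least $2s-1$ vertices. Orient each edge toward its side with at least $s$ vertices. At a sink, every branch has at most $s-1$ vertices, so the tree has at most $\Delta s$ vertices. The smaller final trees are tiles because $\Delta\ge2$.

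A connected set of size $h$ is the vertex set of a walk with $2(h-1)$ steps. So there are at most $p\Delta^{2(h-1)}$ such sets, which gives the first count. To specify a clustered set, give the sizes, starting vertices and walks of its at most $h/s$ tiles. This leaves at most $2^hp^{h/s}\Delta^{2h}\le e^{Ch}$ choices.
\end{proof}

Given $\Phi\in\R^{q\times m}$, consider the following system in $(u,w)\in\R^n\times\R^q$, where $z=X^\top u$ and $v=\Phi^\top w$:
\begin{align}
|z(S)|&\le J(\one_S)&&\text{for every small set }S,\label{eq:small}\\
\big|(z-D^\top v)(T)\big|+\sum_{e\in\cut(T)}(|v_e|-\lambda_2)_+&\le\lambda_1|T|&&\text{for every tile }T.\label{eq:tile}
\end{align}
Each constraint is equivalent to at most $2\cdot3^{\Delta^2s}$ linear inequalities. The system therefore has size at most $2pA^s\le2Ap^{1+\varepsilon}$. Write $\operatorname{sl}(S)$ and $\operatorname{sl}(T)$ for the slacks in \eqref{eq:small} and \eqref{eq:tile}.

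\begin{Lemma}\label{lem:sound}
Let $(u,w)$ satisfy \eqref{eq:small} and \eqref{eq:tile}, for any $X$ and $\Phi$. If $S$ is partitioned into tiles $T$, then
\begin{equation}\label{eq:sum}
J(\one_S)-|z(S)|\ \ge\ \sum_T\operatorname{sl}(T)+\sum_{e\in\cut(S)}(\lambda_2-|v_e|)_+ .
\end{equation}
In particular, $u\in\F$.
\end{Lemma}
\begin{proof}
We have $|z(S)|\le\sum_T|(z-D^\top v)(T)|+\sum_{e\in\cut(S)}|v_e|$. Every edge of $\cut(S)$ lies in $\cut(T)$ for some $T$, and $|v_e|-(|v_e|-\lambda_2)_+=\lambda_2-(\lambda_2-|v_e|)_+$. This gives \eqref{eq:sum}. The last claim follows from Lemmas \ref{lem:cut}(a) and \ref{lem:tile}.
\end{proof}

The dimension needed for the converse depends on how widely a dual feasible vector can correlate with the features.

\begin{Definition}
Let $\kappa$ be the largest size of a clustered set $H$ such that some $u\in\F$ has
\[
\|X_H^\top u\|_1\ge\frac{\lambda_1|H|}{2\Delta+2}.
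\]
\end{Definition}

Either $\kappa=0$ or $s\le\kappa\le p$. We show next that $v$ is needed only on a clustered set of size at most $\kappa$. This set depends on $u$.

\begin{Lemma}\label{lem:sparse}
Let $u\in\F$ and $z=X^\top u$. There are an admissible $v^*$ and a clustered set $H$ with $|H|\le\kappa$ such that $v^*=0$ on $\cut(H)$ and
\begin{equation}\label{eq:light}
\|z_{T\setminus H}\|_1\le\tfrac12\lambda_1|T\setminus H|\quad\text{for every tile }T.
\end{equation}
\end{Lemma}
\begin{proof}
Let $v^*$ be admissible with least $\ell_1$ norm, and put $r=z-D^\top v^*$. View $v^*$ as a flow with net outflow $D^\top v^*$. If an edge carries flow from $i$ to $j$, then $r_i=\lambda_1$ or $r_j=-\lambda_1$, since otherwise that flow could be reduced.

Call $Y$ a \emph{flow component} if it is the vertex set of a component of the edges that carry nonzero flow. Put $Y_\pm=\{i\in Y:r_i=\pm\lambda_1\}$. No flow enters $Y_+$ and none leaves $Y_-$. Hence $z(Y_+)\ge\lambda_1|Y_+|$ and $z(Y_-)\le-\lambda_1|Y_-|$. Every vertex of $Y$ lies in $Y_+\cup Y_-$ or has a neighbor there. Therefore
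\begin{equation}\label{eq:heavy}
\|z_Y\|_1\ge\lambda_1|Y|/(\Delta+1).
\end{equation}

Start with $H=\emptyset$. While some tile $T$ violates \eqref{eq:light}, add to $H$ the tile $T$ and all flow components that meet it. The set $H$ remains clustered and contains every flow component that it meets. In particular, $v^*=0$ on $\cut(H)$.

The vertices added in one step form the union of two sets, namely $T\setminus H$ and the union of the new flow components. On each of these, the average of $|z_i|$ is at least $\lambda_1/(\Delta+1)$, by the choice of $T$ and by \eqref{eq:heavy}. On their union it is at least $\lambda_1/(2\Delta+2)$. The same lower bound then holds on the final set $H$, so $|H|\le\kappa$.
\end{proof}

It remains to reproduce a prescribed vector on $E_H$ with few variables, for all $H$ at once. We adapt the iterative construction of dual certificates of Cand\`es and Tao \cite{CT}. Outside $H$, we control the error only on average over tiles, which avoids a logarithmic factor. For $\xi\in\R^m$, write $[\xi]_i=\sum_{e\ni i}|\xi_e|$.

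\begin{Lemma}\label{lem:interp}
There are $q\le C\kappa$ and $\Phi\in\R^{q\times m}$ with the following property. Let $H$ be clustered with $|H|\le\kappa$, and let $v$ be supported on $E_H$ with $\|v\|_\infty\le\lambda_2$. Then there is $w$ such that $\xi=\Phi^\top w-v$ vanishes on $E_H$ and
\[
\sum_{i\in T}[\xi]_i\le\tfrac18\lambda_1|T\setminus H|\quad\text{for every tile }T.
\]
\end{Lemma}
\begin{proof}
If $\kappa=0$, take $q=0$. So assume $\kappa\ge s$. Fix $\delta\in(0,1/2]$ with $4(\Delta+1)\sqrt\Delta\,\lambda_2\delta\le\lambda_1/8$. Let $\Phi$ have independent normal entries of variance $1/q$, where $q$ is a large constant multiple of $\kappa$. Apply Lemma \ref{lem:gauss}(a) with $t=C\sqrt\kappa$, and take a union bound using Lemma \ref{lem:tile}. With positive probability,
\begin{equation}\label{eq:rip}
\big\|I-\Phi_{E_Y}^\top\Phi_{E_Y}\big\|\le\delta\quad\text{for all clustered }Y\text{ with }|Y|\le(\Delta+4)\kappa .
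\end{equation}
Fix such a matrix.

We construct clustered sets $H_l\supseteq H$ with $|H_l|\le2\kappa$ and vectors $v^l$ supported on $E_{H_l}$, starting from $H_0=H$ and $v^0=v$. At step $l$, put
\[
\zeta=(I-\Phi^\top\Phi)v^l,\qquad\tau_l=2(\Delta+1)\delta\|v^l\|_2/\sqrt\kappa .
\]
By \eqref{eq:rip} applied to $Y\cup H_l$, every clustered $Y$ with $|Y|\le(\Delta+2)\kappa$ has $\|\zeta_{E_Y}\|_2\le\delta\|v^l\|_2$. Hence
\begin{equation}\label{eq:mass}
\sum_{i\in Y}[\zeta]_i\le2\sqrt{\Delta(\Delta+2)\kappa}\;\delta\|v^l\|_2\le\tau_l\kappa .
\end{equation}

Start with $Y=H$, and add a tile $T$ to $Y$ whenever $\sum_{i\in T\setminus Y}[\zeta]_i>\tau_l|T\setminus Y|$. Suppose that $|Y\setminus H|$ exceeds $\kappa$ at some moment. At the first such moment we have $|Y|\le2\kappa+\Delta s\le(\Delta+2)\kappa$ and $\sum_{i\in Y}[\zeta]_i>\tau_l\kappa$, contrary to \eqref{eq:mass}. So the process stops at a set $H_{l+1}$ of size at most $2\kappa$.

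Write $\zeta=v^{l+1}+\xi^l$, where $v^{l+1}$ is the restriction of $\zeta$ to $E_{H_{l+1}}$. Then $\|v^{l+1}\|_2\le\delta\|v^l\|_2$. The vector $\xi^l$ vanishes on $E_{H_{l+1}}\supseteq E_H$, and the stopping condition gives $\sum_{i\in T}[\xi^l]_i\le\tau_l|T\setminus H|$ for every tile.

The series $w=\sum_l\Phi v^l$ converges, and $\Phi^\top w=v-\sum_l\xi^l$. Finally, $\|v\|_2\le\lambda_2\sqrt{\Delta\kappa}$, so $\sum_l\tau_l\le4(\Delta+1)\sqrt\Delta\,\lambda_2\delta\le\lambda_1/8$.
\end{proof}

\begin{Theorem}\label{thm:comp}
For every design $X$, the system \eqref{eq:small}--\eqref{eq:tile} with the matrix $\Phi$ of Lemma \ref{lem:interp} is a linear description of $\F$. It has at most $C\kappa$ extra variables and size at most $Cp^{1+\varepsilon}$.
\end{Theorem}
\begin{proof}
By Lemma \ref{lem:sound}, it suffices to find $w$ for a given $u\in\F$. Take $v^*$ and $H$ from Lemma \ref{lem:sparse}. Let $v^\circ$ lie in the relative interior of the set of admissible vectors; this choice is made for use in Theorem \ref{thm:rule}. Fix $\theta\in(0,1]$ with $\theta\Delta\lambda_2\le\lambda_1/8$. Put
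\[
\bar v=(1-\theta)v^*+\theta v^\circ,\qquad \bar r=z-D^\top\bar v .
\]
Let $v'$ agree with $\bar v$ on $E_H$ and vanish elsewhere. Lemma \ref{lem:interp} gives $v=\Phi^\top w=v'+\xi$.

For $i\in H$ we have $(z-D^\top v)_i=\bar r_i$. For $i\notin H$ we have $[v']_i\le\lambda_1/8$, because $v^*=0$ on $\cut(H)$. Hence $|(z-D^\top v)_i|\le|z_i|+\lambda_1/8+[\xi]_i$ for such $i$. Also, $(|v_e|-\lambda_2)_+\le|\xi_e|$ for every edge. By \eqref{eq:light} and Lemma \ref{lem:interp}, the left side of \eqref{eq:tile} is at most
\begin{equation}\label{eq:final}
\sum_{i\in T\cap H}|\bar r_i|+\Big(\frac12+\frac18+\frac18+\frac18\Big)\lambda_1|T\setminus H|\ \le\ \lambda_1|T| .
\end{equation}
The constraints \eqref{eq:small} hold by Lemma \ref{lem:cut}(a).
\end{proof}

\subsection{Safe feature identification with the compressed variable}
In \cite[Lemma 3.2]{SCK}, a vector $v$ admissible for $X^\top u^*$ certifies $\beta_j^*=0$ when $|(X^\top u^*-D^\top v)_j|<\lambda_1$. It certifies a fusion along $e$ when $|v_e|<\lambda_2$. Compression loses none of these conclusions.

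\begin{Theorem}\label{thm:rule}
Let $(u,w)$ satisfy \eqref{eq:small}--\eqref{eq:tile}, and suppose that $\|u-u^*\|_2\le\rho$. Put $v=\Phi^\top w$ and $b=\rho\sum_i\|X_{\cdot i}\|_2$. Call a small set or a tile \emph{critical} if its slack is at most $b$. Then every solution $\beta^*$ of \eqref{eq:primal} has the following properties.
\begin{enumerate}
\item[(i)] $\beta_j^*=0$ if no critical set contains $j$.
\item[(ii)] $\beta_i^*=\beta_j^*$ for an edge $e=ij$ if $e$ lies in the cut of no critical small set, and either $|v_e|<\lambda_2-b$ or $e$ lies in the cut of no critical tile.
\end{enumerate}
Moreover, let $\Phi$ be as in Theorem \ref{thm:comp}, and let $u=u^*$ and $\rho=0$. Then, for a single choice of $w$, (i) and (ii) identify every zero and every fusion that is certified by some admissible vector.
\end{Theorem}
\begin{proof}
Let $S$ be a component of a level set as in Lemma \ref{lem:cut}(b). Then $J(\one_S)-|z(S)|\le b$. If $S$ is small, it is critical. Otherwise, partition it into tiles. By \eqref{eq:sum}, all these tiles are critical and $|v_e|\ge\lambda_2-b$ on $\cut(S)$. Every nonzero coefficient lies in such a set $S$, and every edge with unequal coefficients lies in the cut of one. This proves (i) and (ii).

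For the last claim, take $w$ from the proof of Theorem \ref{thm:comp}. An inequality that is strict for some admissible vector is strict for $v^\circ$, and hence for $\bar v$.

Suppose that $|\bar r_j|<\lambda_1$. Then $|z(S)|<J(\one_S)$ for every $S\ni j$, and \eqref{eq:final} is strict for every tile containing $j$. So (i) applies.

Suppose that $|\bar v_e|<\lambda_2$. Then $|z(S)|<J(\one_S)$ whenever $e\in\cut(S)$. By \eqref{eq:final}, every critical tile lies in $H$. If $e$ is in the cut of such a tile, then $e\in E_H$ and $v_e=\bar v_e$. So (ii) applies.
\end{proof}

\section{Examples}
In this section, we evaluate the bounds on standard graphs and designs. An \emph{$\eta$-expander} is a graph of minimum degree at least three in which $|\cut(S)|\ge\eta|S|$ whenever $S$ contains at most half of the vertices. Constants may now also depend on $\eta$ and on the dimension of the grid.

\subsection{Designs of full column rank}
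\begin{Lemma}\label{lem:many}
Let $0<\eta\le1$. Suppose that $|\cut(S)|\ge\eta|S|$ whenever $|S|\le M$, and that at most $p/8$ vertices have degree below three. If $|U|\le\eta p/(16\Delta)$, then $\log_2f(G-U)\ge M/(2\Delta^2+2)$.
\end{Lemma}
\begin{proof}
The cuts of the components of $G-U$ have at most $\Delta|U|$ edges in total. So the components of size at most $M$ contain at most $p/16$ vertices. At most $p/8$ vertices lie in $U$ or next to it. Hence the components of size above $M$ contain at least $p/2$ vertices whose degree in $G-U$ is at least three. In one of these components, such vertices make up at least half, so there are at least $M/2$ of them.

Choose at least $M/(2\Delta^2+2)$ of them at pairwise distance at least three. Their stars are disjoint and extend to a spanning tree of the component. This tree has at least as many leaves as chosen vertices, and removing any set of leaves gives a connected set.
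\end{proof}

\begin{Corollary}\label{cor:ex}
Let $X$ have full column rank, and let $p$ be large enough.
\begin{enumerate}
\item[(a)] On the chain, for $q\le p/4$,
\[
\frac{p^2}{32(q+1)}\le N_q\le\frac{p^2}{q+1}+3p .
\]
\item[(b)] On the grid $\{1,\dots,\ell\}^d$ with $d\ge2$ fixed, for $q\le cp$,
\[
c\min\Big\{p,\Big(\frac{p}{q+1}\Big)^d\Big\}\le\log N_q\le\log p+C\min\Big\{p,\Big(\frac{p}{q+1}\Big)^d\Big\}.
\]
In particular, for fixed $a>1$, the least $q$ with $N_q\le p^a$ is $\Theta(p/(\log p)^{1/d})$.
\item[(c)] On an $\eta$-expander, $N_q\ge2^{cp}$ for $q\le cp$, whereas $N_m\le(\Delta+2)p$.
\end{enumerate}
\end{Corollary}
\begin{proof}
(a) For the upper bound, cut the chain into $q+1$ nearly equal parts and use Lemma \ref{lem:upper}. For the lower bound, apply Lemma \ref{lem:rigid} with $\beta^0=2$ at odd vertices and $\beta^0=1$ at even vertices. Intervals with odd ends are upper sets. Such an interval avoids all endpoints of $B$ as soon as it avoids the odd ones. At least $p/4$ odd vertices remain, in at most $q+1$ runs. By convexity, they give at least $(p/4)^2/(2q+2)$ intervals.

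(b) For $q\ge1$, cutting the grid into boxes of side at most $t=\lceil dp/q\rceil$ removes at most $q$ edges. So $f_q\le p2^{t^d}$, and also $f_q\le2^p$ for all $q$. Conversely, the isoperimetric inequality of \cite{BL} gives $|\cut(S)|\ge|S|^{1-1/d}$ for $|S|\le p/2$. Take $U$ from Theorem \ref{thm:sep}(i). Apply Lemma \ref{lem:many} with $M=\min\{p/2,(p/(16\Delta|U|))^d\}$ and $\eta=M^{-1/d}$.

(c) Apply Theorem \ref{thm:sep}(i) and Lemma \ref{lem:many} with $M=p/2$. The upper bound is \eqref{eq:F}.
\end{proof}

The proofs of these lower bounds use only recovery. So they hold with $G[W]$ and $|W|$ in place of $G$ and $p$ whenever $X$ recovers $W$.

\subsection{Gaussian designs}
\begin{Theorem}\label{thm:gauss}
Let $n\le p$, let $X$ have independent standard normal entries, and put
\[
k=\frac{n}{\log(ep/n)} .
\]
For every $G$, the following statements hold with probability at least $1-Ce^{-cn}$. In (ii) and (iii), assume that $k$ exceeds a sufficiently large constant.
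\begin{enumerate}
\item[(i)] The set $\F$ has a linear description with at most $Ck$ extra variables and size at most $Cp^{1+\varepsilon}$, to which Theorem \ref{thm:rule} applies.
\item[(ii)] There is $c_0>0$ with the following property. If $G$ has an induced $\eta$-expander with between $c_0k/2$ and $c_0k$ vertices, then every description with at most $ck$ extra variables has size at least $2^{ck}$.
\item[(iii)] If $G$ is a grid of dimension $d\ge2$, then every description with $q\le ck$ extra variables has size at least $\exp\big(c\min\{k,(k/(q+1))^d\}\big)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) By Theorem \ref{thm:comp}, it suffices to show that $\kappa\le Ck$. If $p/n$ is bounded by a constant, this follows from $\kappa\le p$. So we may assume that $p/n$ is as large a constant as needed, or larger.

Apply Lemma \ref{lem:gauss}(a) with $t=\sqrt n+C\sqrt{|H|}$, and take a union bound using Lemma \ref{lem:tile}. With probability at least $1-Ce^{-n/2}$, all clustered sets satisfy $\|X_H\|\le2\sqrt n+C\sqrt{|H|}$.

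Every $u\in\F$ has $\|X^\top u\|_\infty\le\lambda_1+\Delta\lambda_2$. By Lemma \ref{lem:gauss}(c), it follows that $\|u\|_2\le C\lambda_1/\sqrt{\log(ep/n)}$. For a pair $(H,u)$ that attains $\kappa$, the Cauchy--Schwarz inequality now gives
\[
\frac{\lambda_1\sqrt\kappa}{2\Delta+2}\ \le\ \|X_H^\top u\|_2\ \le\ C\lambda_1\,\frac{\sqrt n+\sqrt\kappa}{\sqrt{\log(ep/n)}} .
\]
Since $p/n$ is large, the term with $\sqrt\kappa$ on the right is at most half of the left side. Hence $\kappa\le Ck$.

(ii), (iii) Let $|W|\le c_0k$, and let $W^+$ consist of $W$ and its neighbors. Take $\beta$ supported on $W$ and $0\ne g\in\ker X$. The triangle inequality and Lemma \ref{lem:gauss}(b) give
\begin{align*}
J(\beta+g)-J(\beta)&\ge\lambda_1\|g\|_1-(2\lambda_1+\Delta\lambda_2)\|g_{W^+}\|_1\\
&\ge\lambda_1\|g\|_1\Big(1-C\sqrt{|W^+|/k}\Big).
\end{align*}
This is positive when $c_0$ is small, so $X$ recovers $W$. Apply the lower bounds of Corollary \ref{cor:ex} to the induced expander, or to a subgrid with $\Theta(k)$ vertices.
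\end{proof}

Fix $a>1$ and suppose that $k/\log p\to\infty$. Cubic expanders exist for all large even orders. Hence, in the worst case over graphs of degree at most $\Delta\ge3$, the number of extra variables needed for a description of size $p^a$ is
\[
\Theta\big(n/\log(ep/n)\big).
\]
On a grid, this number lies between $ck/(\log p)^{1/d}$ and $Ck$.

\section{Conclusion}
The extra dual variable of fused Lasso cannot in general be avoided by a better convex formulation. For designs of full rank on graphs of bounded degree, the best use of $q$ extra variables is essentially to cut $q$ edges. For Gaussian designs with $p\gg n$, the required dimension is governed by the sample size, and the compressed variable identifies as much at the dual optimum as the original one.

These results concern the size of descriptions, and we make no claim about running time. Three questions remain open. The first is the factor $(\log p)^{1/d}$ for Gaussian designs on grids. The second is the trade-off on graphs of unbounded degree. The third is whether the expander lower bound survives a constant relative error in place of the error in Corollary \ref{cor:robust}.

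\end{document}
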